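# Near-Optimal Computable Bounds on the Benefit of Uncertainty Coupling in Adaptive Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Na, Stellato and Wang bound the benefit of coupling the uncertainty in $m$ constraints by two shrinkage factors. We strengthen their theorem in two ways. First, under the same hypotheses, a problem with $n_2$ adaptive variables is governed by the projections of the uncertainty sets onto $n_2+1$ constraints. Under right hand side uncertainty, the resulting factor is exact for every pair of sets. Second, for packing problems with uncertain coefficients, we compute upper and lower bounds within a factor $O(\sqrt{m\log 2n_2})$ of each other for every convex coupled set. For every polytope with $F$ inequalities, the factor is $O(m^{1/3}\log^3F)$. Earlier guarantees for such sets were at best linear in the dimension. The exponent $1/2$ is optimal among methods that access the set through polynomially many convex programs. The exponent $1/3$ is optimal in polynomial time under the randomized Exponential Time Hypothesis.

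## 1 Introduction

A robust model often gives each constraint its own uncertainty set. The product $U$ of these sets allows all constraints to meet their worst cases at once. Intersecting $U$ with a coupling set produces a smaller set $\overline U$ and a less conservative model. In the adaptive setting, it also turns an easy problem into a hard one. A modeler therefore needs to estimate the value of coupling without solving the coupled problem.

Let $z_{\rm aro}$ and $z_{\rm acp}$ be the adaptive values under $U$ and $\overline U$. Let $\rho$ be the largest and $\gamma$ the smallest number with $\rho U\subseteq\overline U\subseteq\gamma U$. Bertsimas et al. (2023, Theorems 3.2 and 4.2) prove

$$\rho\le \frac{z_{\rm acp}}{z_{\rm aro}}\le\gamma\qquad\text{and}\qquad \frac1\gamma\le \frac{z_{\rm acp}}{z_{\rm aro}}\le\frac1\rho \tag{1}$$

for right hand side and coefficient uncertainty, respectively. We call the ratio of the upper end of such an interval to its lower end its *width*. This paper studies how small the width can be made.

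### 1.1 Production example

A plant has $m$ machines, each available for one unit of time. Machine $i$ needs time $u_i$ per item and earns $d_i$ per item. After seeing $u$, the plant maximizes $d^Ty$ subject to $u_iy_i\le1$ and $y\ge0$. Take $U=[0,1]^m$ and $\overline U=\{u\in U:\sum_iu_i\le1\}$. Then

$$z_{\rm aro}=\sum_id_i,\qquad z_{\rm acp}=\Big(\sum_i\sqrt{d_i}\Big)^2 .$$

As $d$ varies, the ratio takes every value in $[1,m]$. Hence any interval that depends only on the sets and the dimensions has width at least $m$ here. A sublinear width requires the problem data.

### 1.2 Related work

**Static solutions.** Static solutions are optimal under constraint-wise uncertainty (Ben-Tal et al., 2004). Wei and Zhang (2024) study more generally when adaptability has no value. For packing problems, Bertsimas, Goyal and Lu (2015) characterize the loss of static solutions by a measure of non-convexity, which can be linear in the dimension. In the worst case, polynomially many static pieces do little better (El Housni and Goyal, 2018).

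**Approximating the adaptive value.** The closest work is Awasthi, Goyal and Lu (2019). They give a polylogarithmic approximation for packing problems in which each constraint of the uncertainty set involves a single row or a single column. They prove logarithmic hardness for that class, and hardness $2^{\log^{1-\varepsilon}m}$ for general sets. For general sets, we know of no earlier sublinear approximation and no earlier polynomial lower bound. The guarantees of Bertsimas and Goyal (2012) and El Housni, Foussoul and Goyal (2021) concern a fixed recourse matrix with an uncertain right hand side.

**Techniques.** Our algorithms use multiplicative weights for covering (Plotkin, Shmoys and Tardos, 1995) and one round of lift-and-project (Sherali and Adams, 1990; Lovász and Schrijver, 1991). El Housni, Foussoul and Goyal (2021) round a related relaxation for packing polytopes. They also prove an inapproximability result similar in spirit to Theorem 5.3.

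Our first lower bound hides a random set, as in Svitkina and Fleischer (2011). The second groups clauses as in Aaronson, Impagliazzo and Moshkovitz (2014) and Dinur and Manurangsi (2018). One of its steps is a subsampling statement of the kind in Barak, Hardt, Holenstein and Steurer (2011), which we prove by the conditioning method of Barak, Raghavendra and Steurer (2011).

### 1.3 Contributions

1. We replace $\rho$ in both parts of (1) by a factor $\rho_{n_2+1}\ge\rho$, with no additional hypothesis. Under right hand side uncertainty, it is exact for every pair of sets and every $n_2$. For packing problems, the bound $mp$ of Bertsimas et al. on the gain from adaptability, with $p$ the total number of variables, drops to the sharp value $\min\{m,n_2\}$.
2. For packing problems over any convex coupled set, we compute an interval of width $O(\min\{n_2,\sqrt{m\log 2n_2}\})$. An unconditional oracle lower bound matches this up to one logarithmic factor.
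3. For packing problems over any polytope with $F$ inequalities, we obtain width $O(m^{1/3}\log^3F)$. The exponent is optimal under the randomized Exponential Time Hypothesis. Without the packing assumption, even exponential width is NP-hard.

The first contribution is a short application of Helly's theorem. The other two are the main results.

### 1.4 Outline

Section 2 sets up the models. Sections 3 and 4 treat right hand side and coefficient uncertainty. Section 5 treats polyhedral coupling, and Section 6 concludes.

## 2 Adaptive robust models

The sets $U=U_1\times\dots\times U_m$ and $\overline U=U\cap C$ are nonempty, compact and convex. For $I\subseteq[m]$, the projection $\Pi_I$ keeps the blocks $u_i$ with $i\in I$. We put $\Pi(\overline U)=\prod_i\Pi_{\{i\}}(\overline U)$. The down-hull of a nonnegative set $S$ is $S^\downarrow=\{v:0\le v\le u\text{ for some }u\in S\}$.

The first-stage decision is $x\in\mathbb R^{n_1}$, the adaptive decision is $y\in\mathbb R^{n_2}$, and $p=n_1+n_2$. In each model, $z_{\rm aro}=z(U)$ and $z_{\rm acp}=z(\overline U)$. The static values $z_{\rm ro}$ and $z_{\rm cp}$ require one $y$ for all $u$. We assume that these values are positive and finite.

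### 2.1 Right hand side uncertainty

For $S\subset\mathbb R^m_+$, let

$$z(S)=\inf\{c^Tx+\tau:\ \forall u\in S\ \exists y:\ d^Ty\le\tau,\ \ a_i^Tx+g_i^Ty\ge u_i\ \ \forall i\in[m]\}. \tag{2}$$

Then $z(\lambda S)=\lambda z(S)$ for $\lambda>0$, and $z(S^\downarrow)=z(S)$. As in Bertsimas et al. (2023), we replace both sets by their down-hulls.

### 2.2 Constraint coefficient uncertainty

Now $u$ is an $m\times p$ matrix with rows $u_i$, and $0\in\overline U$. Let

$$z(S)=\sup\{c^Tx+\tau:\ \forall u\in S\ \exists y:\ d^Ty\ge\tau,\ \ u_i^T(x,y)\le b_i\ \ \forall i\in[m]\}. \tag{3}$$

Here $z(\lambda S)=z(S)/\lambda$.

### 2.3 Packing problems

A *packing problem* is (3) with $U\subset\mathbb R_+^{m\times p}$, $b>0$, $c,d\ge0$, $n_2\ge1$, and the restrictions $x,y\ge0$. Its values do not change under down-hulls. We therefore do not require $0\in\overline U$, and we compute its shrinkage factors from the down-hulls. The next lemma shows that it is a special case of (3).

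**Lemma 2.1.** *The packing problem over $S$ has the same value as (3), with free variables, over $S^\downarrow$.*

*Proof.* A feasible pair $(x,\tau)$ for the packing problem is feasible in (3) over $S^\downarrow$.

Conversely, let $(x,\tau)$ be feasible in (3), let $x^+$ be the positive part of $x$, and fix $u=[A\ B]\in S$. Obtain $A'$ from $A$ by zeroing the columns with $x_j<0$. The scenario $[A'\ 0]$ shows that $h=b-Ax^+\ge0$.

Suppose $\max\{d^Ty:By\le h,\ y\ge0\}<\tau$. Duality gives $\mu\ge0$ with $B^T\mu\ge d$ and $h^T\mu<\tau$. Scale down the columns of $B$ to get $B'$ with $B'^T\mu=d$. Then no free $y$ reaches $\tau$ in the scenario $[A'\ B']$, a contradiction. So $(x^+,\tau)$ is feasible for the packing problem, and $c^Tx^+\ge c^Tx$. ∎

For (2) and for packing problems,

$$z_{\rm aro}=z_{\rm ro},\qquad z(\Pi(\overline U))=z_{\rm cp}. \tag{4}$$

For (2), this holds because a box has a largest point. For packing problems, we use Ben-Tal et al. (2004, Theorem 2.1): static and adaptive values agree over a compact convex constraint-wise set if the feasible recourse vectors lie in a compact set. We ensure compactness by deleting the $y_j$ with $d_j=0$ and adding the constraint $d^Ty\le\Theta$, with $\Theta$ larger than the static value.

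## 3 Sharper bounds under right hand side uncertainty

**Definition 3.1.** For $k\ge1$, the *local shrinkage factor* $\rho_k$ is the largest $t\in[0,1]$ such that $t\,\Pi_I(U)\subseteq\Pi_I(\overline U)$ whenever $|I|\le k$.

Thus $\rho_1\ge\rho_2\ge\cdots$, and $\rho_k=\rho$ for $k\ge m$. The static and adaptive factors of Bertsimas et al. are $\rho_1$ and $\rho_m$.

**Obtaining the local factors.** Write $U=\prod_i[0,D_i]$ with $D_i>0$. Then

$$\rho_k=\min_{1\le|I|\le k}\ \max_{u\in\overline U}\ \min_{i\in I}\ u_i/D_i . \tag{5}$$

For fixed $k$, this takes polynomially many convex programs.

**Theorem 3.1.** *For problem (2),*

$$\rho_{n_2+1}\le \frac{z_{\rm acp}}{z_{\rm aro}}\le\gamma .$$

*Proof.* The upper bound is that of (1). For the lower bound, assume $\rho_{n_2+1}>0$. Let $(x,\tau)$ be feasible for $\overline U$, and let $u\in\rho_{n_2+1}U$. The $m$ constraints and the inequality $d^Ty\le\tau$ define $m+1$ convex sets in $\mathbb R^{n_2}$.

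Any $n_2+1$ of these sets involve at most $n_2+1$ blocks of $u$. Those blocks agree with the corresponding blocks of some point of $\overline U$, so the chosen sets intersect. By Helly's theorem, all $m+1$ sets intersect. Hence $(x,\tau)$ is feasible for $\rho_{n_2+1}U$, and $z_{\rm acp}\ge z(\rho_{n_2+1}U)=\rho_{n_2+1}z_{\rm aro}$. ∎

The case $n_2=0$ is the static theorem of Bertsimas et al. (2023, Theorem 3.1).

**Corollary 3.1.1.** *For every pair $U,\overline U$ and every $n_2$, some problem (2) attains the lower bound.*

*Proof.* Let $I$ attain (5) for $k=n_2+1$. The minimax theorem gives a probability vector $w$ on $I$ with $\max_{u\in\overline U}\sum_{i\in I}w_iu_i/D_i=\rho_{n_2+1}$. Choose $l\in I$ with $w_l>0$. Minimize $x_1$ subject to

$$y_i\ge u_i\ \ (i\in I\setminus\{l\}),\qquad \frac{D_l}{w_l}\Big(x_1-\sum_{i\in I\setminus\{l\}}\frac{w_iy_i}{D_i}\Big)\ge u_l,\qquad x_2\ge u_i\ \ (i\notin I).$$

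This problem uses at most $n_2$ adaptive variables, and $z(S)=\max_{u\in S}\sum_{i\in I}w_iu_i/D_i$. So $z_{\rm aro}=1$ and $z_{\rm acp}=\rho_{n_2+1}$. ∎

**Corollary 3.1.2.** *For problem (2), $z_{\rm acp}/z_{\rm cp}\ge1/\min\{m,n_2+1\}$, and this is tight.*

*Proof.* Take $U=\Pi(\overline U)$ and $u\in U$. For each $i\in I$, pick a point of $\overline U$ whose $i$th block is $u_i$. The average of these points dominates $u/|I|$ on $I$. Hence

$$\rho_k\ge1/\min\{m,k\}. \tag{6}$$

Now apply Theorem 3.1 and (4). For the unit simplex, (6) is an equality, so Corollary 3.1.1 gives tightness. ∎

**Example 3.1.** Let $U=[0,1]^m$ and $C=\{u:\sum_iu_i\le\Gamma\}$ with $\Gamma\le m$. Then (1) allows a ratio as small as $\Gamma/m$. Since $\rho_k=\min\{1,\Gamma/k\}$ for $k\le m$, Theorem 3.1 shows that coupling has no value when $\Gamma\ge n_2+1$.

## 4 Sharper bounds under constraint coefficient uncertainty

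The proofs for this section are in Appendix A.

### 4.1 Bounds from the uncertainty sets

**Theorem 4.1.** *For problem (3),*

$$\frac1\gamma\le\frac{z_{\rm acp}}{z_{\rm aro}}\le\frac1{\rho_{n_2+1}} .$$

*For packing problems, the upper bound improves to $1/\rho_{n_2}$, and $z_{\rm acp}/z_{\rm cp}\le\min\{m,n_2\}$. The last bound is tight.*

### 4.2 Bounds from convex programs

A *call* to a set $S$ supplies a concave function, finite on the whole space, and receives any one of its maximizers over $S$. Linear optimization, projection and separation each take one call.

**Theorem 4.2.** *There is a deterministic algorithm that, for every packing problem, computes a number $\ell$ with*

$$\ell\le\frac{z_{\rm acp}}{z_{\rm aro}}\le\ell\cdot O\Big(\min\big\{n_2,\sqrt{m\log 2n_2}\big\}\Big).$$

*The numbers of arithmetic operations and of calls to $U$ and $\overline U$ are polynomial in $m$ and $p$.*

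**Obtaining the bounds.** By duality, the adversary picks a scenario and weights on its rows so that the weighted rows cover the objective. Either rows of small weight supply most of the cover, or one row supplies a large share relative to the square root of its weight. Each case leads to a piecewise linear concave program. Convexity then lets us merge the partial covers into one scenario.

**Theorem 4.3.** *Fix $m$, $n_2$ and $T\ge1$, and put $s=\ln4T$. Suppose a randomized method accesses $\overline U$ only through at most $T$ calls. Suppose that on every packing problem with these dimensions it returns, with probability at least $2/3$, an interval of width at most $\alpha$ containing $z_{\rm acp}/z_{\rm aro}$. Then*

$$\alpha\ge\tfrac19\min\big\{n_2/s,\ \sqrt{m/s}\big\}.$$

**Comparison with earlier bounds.** For $n_2=m$, the interval (1) and the static approximation both lose a factor $m$ in the example of Section 1.1. Theorem 4.2 always loses at most $O(\sqrt{m\log m})$. For polynomial $T$, Theorems 4.2 and 4.3 differ by a factor $O(\log 2mn_2)$. The new interval can be intersected with that of Theorem 4.1, so the result is never weaker than (1).

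## 5 Further improvement under polyhedral coupling

Suppose $U$ and $C$ are given by $F$ rational linear inequalities in total, with coefficients of arbitrary sign. Access to these inequalities allows a width below the limit of Theorem 4.3. The proofs are in Appendix B.

**Theorem 5.1.** *There is a randomized algorithm that, for every polyhedral packing problem, runs in expected polynomial time and computes a number $\ell$ with*

$$\ell\le\frac{z_{\rm acp}}{z_{\rm aro}}\le\ell\cdot O(m^{1/3}\log^3F).$$

*The output is always correct.*

The randomized Exponential Time Hypothesis asserts that, for some $\delta_0>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{\delta_0n})$.

**Theorem 5.2.** *Assume the randomized Exponential Time Hypothesis, and fix $\varepsilon>0$ and $c_0\ge0$. No bounded-error randomized polynomial-time algorithm attains width $m^{1/3-\varepsilon}\log^{c_0}F$ on all polyhedral packing problems.*

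The last theorem explains the restriction to packing problems.

**Theorem 5.3.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm attains width $2^F$ for problem (3) with free variables, even when $U=[0,1]^{m\times p}$.*

## 6 Conclusions

Local shrinkage factors sharpen the coupling bounds in both linear models. For packing problems, the best computable width has exponent $1/2$ in $m$ for convex sets accessed by calls, and exponent $1/3$ for explicit polytopes.

Logarithmic gaps remain in both cases. The polyhedral lower bound is conditional, and its instances have $F$ superpolynomial in $m$. It does not exclude a smaller exponent when $F$ is polynomial in $m$.

## References

- Aaronson, S., Impagliazzo, R., Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.
- Awasthi, P., Goyal, V., Lu, B. Y. (2019). On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Math. Program.* 173, 313–352.
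- Barak, B., Hardt, M., Holenstein, T., Steurer, D. (2011). Subsampling mathematical relaxations and average-case complexity. *SODA*.
- Barak, B., Raghavendra, P., Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. *Math. Program.* 99, 351–376.
- Bertsimas, D., Goyal, V. (2012). On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.* 134, 491–531.
- Bertsimas, D., Goyal, V., Lu, B. Y. (2015). A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Math. Program.* 150, 281–319.
- Bertsimas, D., Na, L., Stellato, B., Wang, I. (2023). The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369.
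- Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54(3).
- Dinur, I., Manurangsi, P. (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*.
- El Housni, O., Foussoul, A., Goyal, V. (2021). LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.
- El Housni, O., Goyal, V. (2018). Piecewise static policies for two-stage adjustable robust linear optimization. *Math. Program.* 169, 649–665.
- Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 512–530.
- Lovász, L., Schrijver, A. (1991). Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.* 1, 166–190.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4(1).
- Plotkin, S., Shmoys, D., Tardos, É. (1995). Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* 20, 257–301.
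- Sherali, H., Adams, W. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 411–430.
- Svitkina, Z., Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40, 1715–1737.
- Wei, N., Zhang, P. (2024). Adjustability in robust linear optimization. *Math. Program.* 208, 581–628.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 4.1

The lower bound is that of (1). The Helly argument of Theorem 3.1 applies unchanged to (3). It gives $z_{\rm acp}\le z(\rho_{n_2+1}U)=z_{\rm aro}/\rho_{n_2+1}$.

For a packing problem, pass to down-hulls and take $u\in\rho_{n_2}U$. Intersect each of the $m+1$ convex sets with $\mathbb R_+^{n_2}$, and consider at most $n_2+1$ of them. If they include the objective set, they involve at most $n_2$ rows and intersect as before. Otherwise they all contain $y=0$. Indeed, each row of $u$ occurs in a point of $\overline U$, so it is satisfied by some $y\ge0$ and hence by $y=0$. Helly's theorem gives the bound $1/\rho_{n_2}$.

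The proof of (6) also applies to down-closed sets of matrices. With (4), it gives $z_{\rm acp}\le\min\{m,n_2\}z_{\rm cp}$. Equality holds in the example of Section 1.1 with $\min\{m,n_2\}$ machines and $d=\mathbf 1$, padded with zeros. ∎

### A.2 Reduction to partial covers

This subsection serves both algorithms.

**Static values.** A static packing problem can be solved within a factor 2 with polynomially many calls. To do so, compute $\kappa_j=\max_{i,u}u_{ij}/b_i$ for each variable $j$. If $\kappa_j=0$, finiteness forces a zero objective coefficient, and we drop the variable. After each remaining variable is multiplied by $\kappa_j$, the feasible region lies between the unit simplex and the unit cube. Separation takes $m$ calls, so the ellipsoid method applies. By (4), this handles $z_{\rm aro}$ as well as $z_{\rm cp}$.

**Removing the first stage.** Let $z_1$ be the static value over $\overline U$ with $y=0$, and let $Q$ be the adaptive value with $x=0$. Nonnegativity gives

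$$\max\{z_1,Q\}\le z_{\rm acp}\le z_1+Q .$$

It therefore suffices to approximate $Q$. We may assume $d\ne0$. Write $u=[A\ B]$, keep the $n\le n_2$ columns of $B$ with $d_j>0$, and divide entry $(i,j)$ by $b_id_j$. Let $P\subset\mathbb R_+^{m\times n}$ be the image of $\overline U$ under this linear map. As in Bertsimas, Goyal and Lu (2015), duality gives

$$Q=\min\{\|\mu\|_1:\ \mu\ge0,\ B\in P,\ B^T\mu\ge\mathbf 1\}. \tag{7}$$

**Tests.** Fix $t>0$. A *pair* $(\mu,B)$ consists of $\mu\in\mathbb R^m_+$ and $B\in tP$, and its *cost* is $\|\mu\|_1$. An *$\alpha$-test* either concludes correctly that $Q>t$, or finds a pair of cost at most $\alpha$ with $B^T\mu\ge\mathbf 1$. The second outcome proves $Q\le\alpha t$.

One call computes $t_0=1/\max_{B\in P}\min_j(B^T\mathbf 1)_j$. An optimal $\mu$ in (7) satisfies $\mu\le Q\mathbf 1$, and $t_0\mathbf 1$ is feasible for some $B$. Hence $t_0\le Q\le mt_0$. Run the test at $t_0,2t_0,4t_0,\dots$. The first pair is found within $O(\log 2m)$ tests, and then $t/2\le Q\le\alpha t$. So an $\alpha$-test yields width $O(\alpha)$.

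Put $G=1+\ln n$. The *profile* of a pair is the vector with entries $\phi_j=\min\{1,(B^T\mu)_j\}$. Its *gain* for a probability vector $\pi\in\mathbb R^n$ is $\beta=\pi^T\phi$.

**Lemma A.1.** *Start with $s=0\in\mathbb R^n$. In round $l$, set $\pi_j\propto2^{-\lfloor s_j\rfloor}$, take any pair $(\mu^l,B^l)$ with gain $\beta_l$, and add its profile to $s$. Stop as soon as $\sum_l\beta_l\ge8G$. Then $\sum_l\beta_l\le9G$ and $\sum_l(B^l)^T\mu^l\ge G\mathbf 1$.*

*Proof.* Each gain is at most $1\le G$, which gives the first claim. Let $\Phi=\sum_j2^{-s_j}$, so that $2^{-s_j}\ge\Phi\pi_j/2$. Since $2^{-\phi}\le1-\phi/2$ on $[0,1]$, round $l$ multiplies $\Phi$ by at most $1-\beta_l/4$. At the end, $\Phi\le ne^{-2G}\le2^{-G}$. Thus $s_j\ge G$ for all $j$. ∎

**Lemma A.2.** *Suppose the pairs $(\mu^l,B^l)$ have gains $\beta_l>0$ and costs at most $R\beta_l^2$. Put $\Sigma=\sum_l\beta_l$. Then there is an explicit pair $(\mu,B)$ of cost at most $R\Sigma^2$ with $B^T\mu\ge\sum_l(B^l)^T\mu^l$.*

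*Proof.* Take $B=\sum_l(\beta_l/\Sigma)B^l\in tP$ and $\mu=\sum_l(\Sigma/\beta_l)\mu^l$. Expand $B^T\mu$ and drop the cross terms, which are nonnegative. ∎

**Shares.** Suppose $Q\le t$. Then some pair $(\mu^*,B^*)$ of cost at most 1 satisfies $B^{*T}\mu^*\ge\mathbf 1$. Define

$$X^*_{ij}=\frac{\mu_i^*B^*_{ij}}{(B^{*T}\mu^*)_j},\qquad v_i=\sum_j\pi_jX^*_{ij}.$$

These numbers satisfy

$$0\le X^*_{ij}\le\mu^*_iB^*_{ij},\qquad\sum_iX^*_{ij}=1,\qquad\sum_iv_i=1. \tag{8}$$

### A.3 Proof of Theorem 4.2

Width $O(n_2)$ follows from $z_{\rm cp}\le z_{\rm acp}\le n_2z_{\rm cp}$. It remains to construct an $O(\sqrt{mG})$-test.

Let $\theta$ be a rational number within a factor 2 of $\sqrt{G/m}$. In each round of Lemma A.1, maximize the gain over $B\in tP$ for each of the following vectors $\mu$. Each maximization is one call.

- The *uniform* vector $\theta\mathbf 1$. It is acceptable if $\beta\ge1/2$.
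- The *single-row* vectors $k\theta e_i$, for $i\in[m]$ and integers $1\le k\le\lceil1/\theta\rceil$. Such a vector is acceptable if $\|\mu\|_1\le8\beta^2/\theta$.

We claim that some vector is acceptable if $Q\le t$. By (8), if $\mu_i\ge\mu_i^*$ for all $i\in I$, then $(\mu,B^*)$ has gain at least $\sum_{i\in I}v_i$. So the uniform vector is acceptable when $\sum_{\mu_i^*\le\theta}v_i\ge1/2$. Otherwise,

$$\sum_{\mu_i^*>\theta}v_i>\frac12\qquad\text{and}\qquad\sum_{\mu_i^*>\theta}\sqrt{\mu_i^*}\le\sum_i\frac{\mu_i^*}{\sqrt\theta}\le\frac1{\sqrt\theta}.$$

Hence some row with $\mu_i^*>\theta$ has $v_i\ge\frac12\sqrt{\theta\mu_i^*}$. For $k=\lceil\mu_i^*/\theta\rceil$, we get $\mu_i^*\le k\theta\le2\mu_i^*\le8v_i^2/\theta$. This proves the claim.

If no vector is acceptable, report $Q>t$. Otherwise use an acceptable pair. Its gain is at least $\min\{1/2,\theta/3\}$, so there are polynomially many rounds.

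At the end, Lemma A.2 merges the single-row pairs into a pair $(\mu',B')$ of cost at most $8(9G)^2/\theta$. The number $N_0$ of uniform pairs is at most $18G$. Let $B''$ be the average of their matrices, and let $\mu''=N_0\theta\mathbf 1$. If either kind of pair is absent, use the zero vector and any matrix of $tP$ for it. By Lemma A.1, the pair

$$B=\tfrac12(B'+B''),\qquad\mu=\tfrac2G(\mu'+\mu'')$$

satisfies $B^T\mu\ge\mathbf 1$. Its cost is $O(G/\theta+m\theta)=O(\sqrt{mG})$. ∎

### A.4 Proof of Theorem 4.3

The claim is trivial if $s>m$. Otherwise let $k=\min\{n_2,\lceil\sqrt{ms}\rceil\}\le m$ and $r=\lfloor m/k\rfloor$. Consider the packing problem with objective $\sum_{j\le k}y_j$ and constraints $\xi_{ja}y_j\le1$ for $(j,a)\in[k]\times[r]$. Pad it with zero rows and columns. Scenario $\xi$ has value $\sum_j1/\max_a\xi_{ja}$.

Take $U=[0,s+2]^{m\times n_2}$, and define

$$S_0=\{\xi'+\xi'':\ \xi'\ge0,\ \|\xi'\|_1\le s,\ 0\le\xi''\le2/r\},\qquad S_\chi=\operatorname{conv}(S_0\cup\{\chi\}).$$

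Here $\chi\in\{0,1\}^{k\times r}$ has one 1 for each $j$, in a position chosen uniformly and independently.

On $S_0$ we have $\sum_j\max_a\xi_{ja}\le s+2k/r$. Cauchy–Schwarz gives $z(S_0)\ge k^2/(s+2k/r)$, whereas $z(S_\chi)\le k$. Since $2/r\le4k/m\le8\sqrt{s/m}$,

$$\frac{z(S_0)}{z(S_\chi)}\ge\frac1{s/k+2/r}\ge\frac19\min\{n_2/s,\sqrt{m/s}\}. \tag{9}$$

Fix a call $f$ and its answer $\xi^0$ on $S_0$. There is a supergradient $W$ of $f$ at $\xi^0$ such that

$$\langle W,\xi^0\rangle=\max_{\xi\in S_0}\langle W,\xi\rangle=s\|W^+\|_\infty+2\|W^+\|_1/r,$$

where the norms are entrywise. If $\langle W,\chi\rangle\le\langle W,\xi^0\rangle$, then $\xi^0$ also maximizes $f$ over $S_\chi$. This always holds when $W^+=0$. Otherwise normalize $\|W^+\|_\infty=1$. From $e^w\le1+2w$ on $[0,1]$, we get

$$\mathbb E\,e^{\langle W^+,\chi\rangle}\le e^{2\|W^+\|_1/r}.$$

By Markov's inequality, $\xi^0$ fails to be a valid answer for $S_\chi$ with probability at most $e^{-s}$.

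Let calls to $S_\chi$ return the answer for $S_0$ whenever that answer is valid. Once the random seed is fixed, the calls made on $S_0$ are fixed. So the runs on $S_0$ and $S_\chi$ differ with probability at most $Te^{-s}=1/4$. Each run errs with probability at most $1/3$. With positive probability, one interval of width at most $\alpha$ therefore contains both $z(S_0)/z(U)$ and $z(S_\chi)/z(U)$. Now apply (9). ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

Write $\overline U=\{u:g_f(u)\ge0,\ f\in[F]\}$ with $g_f$ affine, and set $g_0=1$. Boundedness implies $F>mp$. Put $H=\sum_{i\le m}1/i$ and $L=1+\ln F$, so that $G,H\le L$. Fix $t$, and let $B(u)$ be the linear map from $\overline U$ onto $tP$.

**Lemma B.1.** *There is $R=O(m^{1/3}L^2)$ with the following property. Given $\pi$, in expected polynomial time we can either conclude correctly that $Q>t$, or find a pair with gain $\beta$ and*

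$$1/(mH)\le\|\mu\|_1\le R\beta^2 .$$

The theorem follows from this lemma. Each gain is at least $(mHR)^{-1/2}$. So Lemma A.1 takes polynomially many rounds, and its vectors $\pi$ have polynomial encoding length. Merge all the pairs by Lemma A.2 and divide the weights by $G$. This is an $\alpha$-test with $\alpha=81RG=O(m^{1/3}L^3)$. The remaining computations of Section A.2 are linear programs.

*Proof of Lemma B.1.*

**Step 1: equalizing the shares.** For $k\in[m]$, put $\sigma=1/(2kH)$. Let $K_k$ be the polytope of all $\omega=(u,X,\xi)$ with $u\in\overline U$ and

$$0\le X_{ij}\le2\sigma B_{ij}(u),\quad\sum_iX_{ij}\le1,\quad\sum_j\pi_jX_{ij}=\sigma\xi_i,\quad0\le\xi_i\le1,\quad\sum_i\xi_i=k .$$

If $Q\le t$, then some $K_k$ contains a point with $\xi\in\{0,1\}^m$. To see this, call row $i$ good if $v_i\ge\mu_i^*/2$. By (8), the good rows have total share at least $1/2$. So for some $k$, the $k$th largest good share is at least $1/(2kH)$.

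On the $k$ good rows with the largest shares, set $\xi_i=1$ and $X_{ij}=(\sigma/v_i)X^*_{ij}$, which is at most $2\sigma B^*_{ij}$. Set $\xi$ and $X$ to zero elsewhere, and take $u$ with $B(u)=B^*$. This point lies in $K_k$.

**Step 2: a lifted linear program.** List the affine functions whose nonnegativity defines $K_k$. Include the constant 1, and write each equation as two inequalities. Seek a linear functional $\widetilde{\mathbb E}$ on polynomials in $\omega$ of degree at most two such that

$$\widetilde{\mathbb E}[1]=1,\qquad\widetilde{\mathbb E}[\xi_i^2]=\widetilde{\mathbb E}[\xi_i],\qquad\widetilde{\mathbb E}[gh]\ge0\ \text{ for all listed }g,h .$$

This is a linear program of polynomial size. Evaluation at the point of Step 1 is a solution. If the program is infeasible for every $k$, report $Q>t$. Otherwise fix $k$ and a solution.

For listed $g$ with $\widetilde{\mathbb E}[g]>0$, the point $\omega^g=\widetilde{\mathbb E}[g\omega]/\widetilde{\mathbb E}[g]$ lies in $K_k$. If $\widetilde{\mathbb E}[g]=0$, then $\widetilde{\mathbb E}[g\omega]$ is a recession direction of the nonempty polytope $K_k$, so it is zero.

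Write $\bar\omega$, $\omega^{(i)}$ and $\omega^f$ for the points given by $g=1$, $g=\xi_i$ and $g=g_f$. Use the same marks for their components. If $\bar\xi_i=0$, set $\omega^{(i)}=\bar\omega$. Call $f\in\{0,\dots,F\}$ *positive* if $g_f(\bar u)>0$. Evaluating $\widetilde{\mathbb E}[\xi_ig_f]$ in two ways gives

$$\bar\xi_i\,g_f(u^{(i)})=\begin{cases}g_f(\bar u)\,\xi^f_i&\text{if $f$ is positive},\\0&\text{otherwise.}\end{cases} \tag{10}$$

**Step 3: the concentrated case.** Suppose $\|\xi^f\|_2^2\ge k/m^{1/3}$ for some positive $f$. Let $I_l$ index the $l$ largest entries of $\xi^f$, and put

$$\Lambda=\max_l\frac1l\Big(\sum_{i\in I_l}\xi_i^f\Big)^2 .$$

The square of the $l$th largest entry is at most $\Lambda/l$. Hence $\Lambda\ge k/(m^{1/3}H)$.

For a maximizing $l$, take the pair $(2\sigma\mathbf 1_{I_l},B(u^f))$. Its profile satisfies $\phi_j\ge\sum_{i\in I_l}X^f_{ij}$, so $\beta\ge\sigma\sum_{i\in I_l}\xi^f_i$. Thus

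$$\frac{\|\mu\|_1}{\beta^2}\le\frac2{\sigma\Lambda}\le4H^2m^{1/3}.$$

**Step 4: one scenario for many rows.** Now suppose $\|\xi^f\|_2^2<k/m^{1/3}$ for every positive $f$. Put

$$q_i=\tfrac12(\bar\xi_i+k/m),\qquad a_i=\bar\xi_i/q_i\le2,\qquad\nu=2m^{2/3}.$$

Then $\sum_iq_i=k$, and $\sum_i(\xi_i^f)^2/q_i\le\nu$ for every positive $f$. Choose an integer $\lambda$ with $1+10\sqrt{\nu L}\le\lambda=O(\sqrt{\nu L})$. Form $S\subseteq[m]$ by including each $i$ independently with probability $q_i$. For positive $f$ and $l\in[m]$, define

$$Z_{f,l}=\sum_{i\in S\setminus\{l\}}\frac{\xi_i^f}{q_i}-(k-\lambda),\qquad M=\sum_{i\in S}a_i-(k-\lambda).$$

We use the following lower-tail bound (Maurer, 2003). A sum of independent nonnegative variables whose second moments total at most $\nu$ falls at least $\delta$ below its mean with probability at most $e^{-\delta^2/(2\nu)}$.

Since $\mathbb EZ_{f,l}\ge\lambda-1$, some $Z_{f,l}$ is nonpositive with probability at most

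$$m(F+1)e^{-50L}\le e^{-48L}\le\frac1{100H}.$$

Also, $M$ has mean $\lambda$ and variance at most $\nu$, by the case $f=0$. So $\Pr[M>2\lambda]\le1/(100H)$. Let $\mathcal E$ be the event that all $Z_{f,l}>0$ and $M\le2\lambda$. Then $\Pr[\mathcal E]\ge1-1/(50H)$.

Suppose $\mathcal E$ holds and $S\ne\emptyset$. For $l\in S$ we have $M=a_l+Z_{0,l}>0$. Form the affine combinations

$$u'=\frac{\sum_{i\in S}a_iu^{(i)}-(k-\lambda)\bar u}{M},\qquad u^{[l]}=\frac{\sum_{i\in S\setminus\{l\}}a_iu^{(i)}-(k-\lambda)\bar u}{Z_{0,l}} .$$

By (10), $g_f(u^{[l]})$ equals $g_f(\bar u)Z_{f,l}/Z_{0,l}>0$ for positive $f$, and equals zero otherwise. So $u^{[l]}\in\overline U$. Moreover,

$$u'=\frac{a_l}Mu^{(l)}+\frac{Z_{0,l}}Mu^{[l]}$$

is a convex combination. Therefore $u'\in\overline U$. Since $B(\cdot)$ is nonnegative on $\overline U$, we get $B(u')\ge(a_l/M)B(u^{(l)})$ for all $l\in S$ simultaneously. The pair $(\mu,B)=(4\sigma\lambda\mathbf 1_S,B(u'))$ thus satisfies

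$$(B^T\mu)_j\ge Y_j:=\sum_{i\in S}a_iX^{(i)}_{ij}. \tag{11}$$

**Step 5: the gain.** Expectations in this step are not conditioned on $\mathcal E$. From $\widetilde{\mathbb E}[(1-\xi_i)X_{ij}]\ge0$ and the equations of $K_k$,

$$\mathbb EY_j=\sum_i\widetilde{\mathbb E}[\xi_iX_{ij}]\le1,\qquad\sum_j\pi_j\mathbb EY_j=\sigma\sum_i\widetilde{\mathbb E}[\xi_i^2]=\frac1{2H}.$$

The summands of $Y_j$ are independent and lie in $[0,2]$, so $\mathbb EY_j^2\le3\mathbb EY_j$. Since $\min\{1,y\}\ge2y/3-y^2/9$ for $y\ge0$, the variable $\beta'=\sum_j\pi_j\min\{1,Y_j\}$ has mean at least $1/(6H)$.

The variable $\beta'-|S|/(12Hk)$ is at most 1 and has mean at least $1/(12H)$. So with probability at least $1/(24H)$,

$$\beta'\ge\frac1{24H}+\frac{|S|}{12Hk}. \tag{12}$$

Both (12) and $\mathcal E$ hold with probability at least $1/(48H)$. They can be checked, so we resample until they hold. Then $\beta'>0$ forces $S\neq\emptyset$. By (11) and (12), $\beta^2\ge\beta'^2\ge|S|/(72H^2k)$. As $\|\mu\|_1=2\lambda|S|/(kH)$, we obtain $\|\mu\|_1\le144H\lambda\beta^2$.

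In both cases $\|\mu\|_1\ge2\sigma\ge1/(mH)$. Take $R=\max\{4H^2m^{1/3},144H\lambda\}$. ∎

### B.2 Proof of Theorem 5.2

We use two published results.

- By sparsification (Impagliazzo, Paturi and Zane, 2001), the hypothesis excludes randomized time $2^{o(M)}$ for 3SAT with $M$ clauses.
- The quasi-linear PCP theorem (Dinur, 2007), in its bounded-occurrence form, gives constants $\eta,\Delta>0$ and a polynomial-time map from such formulas to 3CNF formulas with $N\le M(\log M)^{O(1)}$ clauses. Each clause is *adjacent* to, meaning shares a variable with, at most $\Delta$ others. Satisfiable inputs give satisfiable outputs. For unsatisfiable inputs, every assignment violates at least $\eta N$ clauses.

We may assume that $N$ is large. Fix an integer $c_1\ge(c_0+2)/(3\varepsilon)$, and set

$$r=N^{c_1},\quad K=\lceil N^{1/7}\rceil,\quad T=\lceil\ln^2N\rceil,\quad q=T^2,\quad V=rN^2,\quad J=rN .$$

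**Step 1: groups.** Place the clauses independently and uniformly into $K$ groups. With probability $1-o(1)$, each group has at most $2N/K$ clauses, and any two groups are joined by at most $2\Delta N/K^2$ adjacent pairs. Indeed, each of these counts has variance $O(N)$, so Chebyshev's inequality gives total failure probability $O(K^6/N)$.

A *label* of a group is an assignment to its variables that satisfies its clauses. If some group has no label, reject the formula. Two labels *conflict* if they differ on a shared variable.

Suppose the formula is unsatisfiable, and choose one label per group. Give each variable the value it has in the label of the group of its first clause. This assignment violates at least $\eta N$ clauses. Each violated clause is adjacent to a clause whose group has a conflicting label. There are thus at least $\eta N/2$ such adjacent pairs. Hence the labels conflict on at least a fraction $\delta=\eta/(2\Delta)$ of the ordered pairs of groups.

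**Step 2: views and lists.** A *view* is a tuple $w\in[K]^q$. Let $\Omega_w$ be the set of assignments to the variables of its groups that satisfy all their clauses. Then $|\Omega_w|\le2^{6qN/K}\le2^{N^{0.9}}$.

A *list system* gives each group between 1 and $r$ labels. It *serves* $w$ if some element of $\Omega_w$ restricts to a listed label on every group of $w$.

*Claim. If the formula is unsatisfiable, every list system fails to serve at least a fraction $\delta/2$ of the views.*

For each set of groups, fix one listed label per member, chosen without conflicts whenever possible. Draw a uniform view $(v_1,\dots,v_q)$. Let $Y_a$ consist of $v_a$ and the label fixed for it in the set $\{v_1,\dots,v_q\}$. The sequence $(Y_a)$ is exchangeable, and each term has entropy at most $\kappa=\ln(Kr)=O(\log N)$.

With $\mathsf H$ denoting entropy and $\mathsf I$ mutual information, exchangeability gives

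$$\mathsf I(Y_{t+1};Y_{t+2}\mid Y_{\le t})=\mathsf H(Y_{t+1}\mid Y_{\le t})-\mathsf H(Y_{t+2}\mid Y_{\le t+1}).$$

These terms telescope, so one of them with $0\le t<T$ is at most $\kappa/T=o(1)$. Put $W=Y_{\le t}$. The variables $v_{t+1},\dots,v_q$ are independent, and each has the same joint law with $W$. Hence

$$(q-t)\,\mathsf I(v_{t+1};W)\le\mathsf H(W)\le T\kappa,$$

and so $\mathsf I(v_{t+1};W)=o(1)$.

Apply Pinsker's inequality to both estimates. The law of $(W,Y_{t+1},Y_{t+2})$ is then within $o(1)$ in total variation of the following experiment. Draw $W$, and independently draw two uniform groups. Label each drawn group $v$ independently, using the conditional law of the label in $Y_{t+1}$ given $W$ and $v_{t+1}=v$. Use any label where this law is undefined.

The probability that this experiment gives two distinct groups with conflicting labels is an average over labelings of all the groups. By Step 1, it is at least $\delta$. So $Y_{t+1}$ and $Y_{t+2}$ conflict with probability at least $\delta-o(1)$, uniformly over list systems. A conflict implies that the view is not served. This proves the claim.

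Now sample $V$ independent views, treating repeats as distinct. There are at most $2^{6Nr}$ list systems. If the formula is unsatisfiable, a Chernoff bound shows that every list system fails on at least $\delta V/4$ sampled views, except with probability $2^{6Nr}e^{-\delta V/16}=o(1)$.

**Step 3: hashing.** Let $\Omega$ be the disjoint union of the sampled sets $\Omega_w$, so that $|\Omega|\le2^N$. Draw independent uniformly random functions $h_1,\dots,h_J:\Omega\to[r]$. For a set $E\subseteq\Omega$ of size $r$, let $L_j(E)=\max_a|E\cap h_j^{-1}(a)|$. Then

$$\mathbb E\,e^{L_j(E)}\le r\big(1+(e-1)/r\big)^r\le re^2 .$$

So $\sum_jL_j(E)>J(\ln r+3)$ has probability at most $e^{-J}$. There are at most $2^{Nr}$ such sets $E$, so with probability $1-o(1)$ this happens for none of them.

A distribution $\psi$ on $\Omega$ with all atoms at most $1/r$ is a mixture of uniform distributions on sets of size $r$. By convexity, every such $\psi$ satisfies

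$$\sum_{j=1}^J\max_a\psi(h_j=a)\le J(\ln r+3)/r. \tag{13}$$

**Step 4: the packing problem.** A scenario consists of a distribution $\psi_v$ on the labels of each group $v$ and a distribution $\psi_w$ on each sampled $\Omega_w$. We require $\psi_w$ to have marginal $\psi_v$ on each group $v$ of $w$. These conditions are linear. If they are infeasible, reject the formula.

There is no first stage. The recourse problem maximizes $\sum_{w,j}y_{wj}$ over $y\ge0$ subject to

$$\psi_w(h_j=a)\,y_{wj}\le1\qquad\text{for all sampled }w,\ j\in[J],\ a\in[r].$$

Store the coordinates of the distributions as entries of the first row, in extra columns with objective coefficient zero. These columns do not change the value. The scenarios then form a polytope $\overline U$, given by explicit linear constraints inside $U=[0,1]^{m\times p}$. We have $z_{\rm aro}=1$ and $m=VJr=r^3N^3$. The input has size $2^{O(N^{0.9})}$, and

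$$z_{\rm acp}=\min_\psi\sum_{w,j}\frac1{\max_a\psi_w(h_j=a)} .$$

If the formula is satisfiable, point masses give $z_{\rm acp}=VJ$.

Suppose it is unsatisfiable, and fix a scenario. For each group $v$, list the labels of $\psi_v$-probability at least $1/r$, or one arbitrary label if there is none. A view whose distribution has an atom of size at least $1/r$ is served by these lists. By Step 2, at least $\delta V/4$ views therefore satisfy (13). Cauchy–Schwarz gives

$$z_{\rm acp}\ge VJ\cdot\frac{\delta r}{4(\ln r+3)} .$$

On the other hand,

$$m^{1/3-\varepsilon}\log^{c_0}F\le r^{1-3\varepsilon}N^{1+c_0}\le r/N=o(r/\log r).$$

An interval of this width distinguishes the two cases. A polynomial-time algorithm would thus decide 3SAT with bounded error in time $2^{O(N^{0.9})}=2^{o(M)}$, a contradiction. ∎

### B.3 Proof of Theorem 5.3

Take a formula with $N$ variables and three literals per clause. Let $Z\subseteq[0,1]^N$ be its standard linear relaxation, which contains $\frac12\mathbf 1$. A scenario is given by $\lambda\in[0,1]$ and $\xi\in\lambda Z$. The recourse problem maximizes $\sum_{i=1}^Ny_i$ over free $y_0,\dots,y_N$ subject to

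$$\lambda y_i+\xi_iy_0\le1,\qquad\lambda y_i+(\lambda-\xi_i)y_0\le1\quad(i\in[N]),\qquad\lambda\sum_{i=1}^Ny_i\le\Theta .$$

The coefficient matrices form a polytope $\overline U\subseteq U=[0,1]^{m\times p}$ that contains 0. Its description has polynomial size and does not involve $\Theta$. Set $\Theta=2^FN+1$. Then $z_{\rm aro}=1$.

If the formula is satisfiable, take $\lambda=1$ and a binary $\xi\in Z$. This forces $y_i\le1$ for all $i\in[N]$, so $z_{\rm acp}\le N$.

Otherwise, every scenario with $\lambda>0$ has an index $i$ with $0<\xi_i<\lambda$. Set $y_i=\Theta$, make $y_0$ sufficiently negative, and set the other variables to zero. This solution is feasible. For $\lambda=0$, all constraints are vacuous. The last constraint with $\lambda=1$ then gives $z_{\rm acp}=\Theta$.

An interval of width $2^F$ therefore decides satisfiability. ∎
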